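# THE EXISTENCE QUESTION FOR NONCONVEX MULTIPLE INTEGRALS: GENERIC POTENTIALS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $h$ be lower semicontinuous with two-sided $p$-growth, $1<p<\infty$. For scalar functions of $N\ge2$ variables, we determine exactly those $h$ for which a dense set of continuous potentials $g$ makes
$$\int_\Omega g(u)\,dx+\int_\Omega h(Du)\,dx$$
attain its minimum on every bounded domain and for every boundary datum. One residual set of uniformly continuous potentials serves for all isotropic $h$ with $h(0)=\min h$. For the Kohn–Strang and two-phase integrands of optimal design, such potentials exist in $C^{1,\alpha}$ for every $\alpha<1$, but not in $C^2$. If the potential may also depend on $x$, a generic uniformly continuous $g(x,u)$ yields existence, and strong compactness of minimizing sequences, for every $h$ with the above growth and all data, also when $u$ is vector valued.

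## Introduction

When $h$ is not convex (quasiconvex, if $u$ is vector valued), the direct method does not apply to the problem

$$\text{(P)}\qquad \text{Minimize}\quad I(u)=\int_\Omega g(x,u)\,dx+\int_\Omega h(Du)\,dx\ :\quad u\in u_0+W^{1,p}_0(\Omega,\mathbb R^d),$$

where $\Omega\subset\mathbb R^N$ is bounded and open. For $N=d=1$, Cellina and Mariconda [C-M] found a dense set of potentials $g=g(u)$ for which (P) is nevertheless solvable for every lower semicontinuous $h$ with suitable growth. Their method is one-dimensional. They suggested that something weaker, such as density in the pair $(g,h)$, might survive in higher dimension. We take up this question for multiple integrals, always assuming that $h$ has two-sided $p$-growth.

For $d=1$ and $N\geq2$, the known theory rests on the assumption that $h$ is *flat*, meaning that the convex envelope $h^{**}$ is locally affine on $\{h^{**}<h\}$. For $g=0$, flatness is necessary and sufficient for solvability with all data [Ce, F, Sy, Z]. Under the same assumption, Celada and Perrotta [C-P] extended the density theorem of [C-M]; see also [C-C-G]. Flatness excludes the basic examples from optimal design [K-S, G-K-R]:

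$$h(\xi)=\begin{cases}1+|\xi|^2,&\xi\ne0,\\ 0,&\xi=0,\end{cases}\qquad\quad h(\xi)=\min\{c_1|\xi|^2,\ c_2|\xi|^2+1\},\quad c_1>c_2>0. \tag{1}$$

These are standard sources of nonexistence; see also [CD].

We show that flatness is not the real obstruction: an oscillating potential can suppress the oscillations of the gradient. The results are the following.

- Let $d=1$ and $g=g(u)$. For generic $g$, existence holds for all data as soon as $h(0)=h^{**}(0)$ and $h^{**}$ is affine *along rays* in $\{h^{**}<h\}$. This includes every isotropic $h$ with $h(0)=\min h$ (Theorem 1).
- For $N\ge2$, these integrands and the flat ones are the only ones for which a density theorem holds (Theorem 2). Density in the pair $(g,h)$ fails under a fixed coercivity bound (Corollary 1).
- For the integrands (1) and $N\geq 2$, the potential can be of class $C^{1,\alpha}$ for any $\alpha<1$, but not of class $C^2$ (Theorem 3).
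- If $g$ may depend on $x$, no structure of $h$ is needed. One residual set of potentials serves for all $h$ and all data, for any $N$ and $d$ (Theorem 4).

The condition $h(0)=h^{**}(0)$ is familiar from simple integrals [F-M-O]. The closest predecessors of Theorem 4 that we know are the generic existence theorems of Ioffe and Zaslavski [I-Z, Za]. There the generic object is a single problem. Here the potential is chosen before $h$, the domain and the boundary datum. Potentials independent of $x$ with $d>1$ are not treated.

## Notation and preliminary results

We write $B_R$ for the ball of radius $R$ centred at the origin. The letter $C$ denotes constants that may change from line to line.

**Growth condition G.** The function $h:\mathbb R^{d\times N}\to\mathbb R$ is lower semicontinuous, and there are $p\in\,]1,\infty[$ and $c_0>0$ such that
$$c_0|\xi|^p-C\le h(\xi)\le C(1+|\xi|^p).$$

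Let $f$ be the quasiconvex envelope of $h$, so that $f=h^{**}$ when $d=1$. It has the same growth as $h$ and, for some $L$,

$$|f(\xi)-f(\xi')|\le L(1+|\xi|+|\xi'|)^{p-1}|\xi-\xi'|. \tag{2}$$

The set $U=\{f<h\}$ is open. Replacing $h$ by $f$ turns $I$ into a functional $J$, and (P) into the relaxed problem (PR). We use the relaxation theorem in the following form [D, Theorem 9.1]: for every $u\in W^{1,p}(\Omega,\mathbb R^d)$ there are $u_i\in u+W^{1,p}_0$ with

$$u_i\to u\ \text{ in }L^p,\qquad \int_\Omega h(Du_i)\,dx\to\int_\Omega f(Du)\,dx. \tag{3}$$

Let $\mathscr U(\mathbb R^k)$ be the space of uniformly continuous real functions on $\mathbb R^k$, with the complete metric $\min\{1,\sup|g_1-g_2|\}$. Its elements grow at most linearly. A dense subset of it is also dense in $\mathscr C(\mathbb R^k)$ for uniform convergence on compacta.

Except in Lemma 3 and Theorem 4, we take $d=1$ and $g=g(u)$.

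**Definition.** The function $h$ is *flat* if $f$ is affine near every point of $U$. It is *radially flat* if, for every $\xi\in U$, the map $t\mapsto f(t\xi)$ is affine near $t=1$.

Every isotropic $h$ is radially flat. Indeed, if $h(\xi)=H(|\xi|)$ with $H$ even, then $f(\xi)=H^{**}(|\xi|)$, and $H^{**}$ is locally affine on $\{H^{**}<H\}$. In this case $f(0)=\min h$.

For $m\in\{1,2\}$, we say that **condition $(\mathrm S_m)$** holds if $p\ge m$ and
$$f(\xi+|\xi|\zeta)+f(\xi-|\xi|\zeta)-2f(\xi)\le C(1+|\xi|^p)|\zeta|^m\qquad\text{for all }\xi\text{ and all }|\zeta|\le\tfrac12 .$$
By (2), *condition $(\mathrm S_1)$ always holds*. Both integrands (1) satisfy $(\mathrm S_2)$: for them $p=2$, and away from the origin $f$ is locally $C^{1,1}$ with $|D^2f(\xi)|\le C(1+1/|\xi|)$.

**Definition.** For $m\in\{1,2\}$, $\mathscr R_m$ is the set of those $g\in\mathscr U(\mathbb R)$ with the following property. For every $\epsilon>0$ there are $\delta\in\,]0,\epsilon[$, $a>0$ and $G\in C^m(\mathbb R)$ such that

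$$\sup_s\big|g(s)-G(s)-a\sin(s/\delta)\big|+\delta^m\big(1+\sup|G^{(m)}|\big)<\epsilon a. \tag{4}$$

**Proposition 1.** *$\mathscr R_m$ is a dense $G_\delta$ subset of $\mathscr U(\mathbb R)$. Set*
$$W_\beta(s)=\sum_{k\ge1}(k!)^{-\beta}\sin(k!\,s).$$
*If $0<\beta<m$, $c>0$, and $g_0\in C^m(\mathbb R)$ has bounded derivatives of orders $1$ to $m$, then $g_0+cW_\beta\in\mathscr R_m$.*

*Proof.* For fixed $\epsilon$, the functions admitting (4) form an open set. Given $g\in\mathscr U(\mathbb R)$ and $a>0$, mollification gives $G$ with $\sup|g-G|<a$ and $G^{(m)}$ bounded. For small $\delta$, the function $G+a\sin(\cdot/\delta)$ lies in that open set, which is therefore dense. Baire's theorem gives the first assertion.

For the second, take $\delta=1/k!$ and $a=c\delta^\beta$, and let $G$ be $g_0$ plus the first $k-1$ terms of $cW_\beta$. As $k\to\infty$, the terms after the $k$th add up to $o(a)$, and $\delta^m(1+\sup|G^{(m)}|)\le Ck^{\beta-m}a$. □

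The first lemma is the standard estimate for opposite inner variations; compare [S-V].

**Lemma 1.** *Assume* (G) *and $(\mathrm S_m)$. Let $g\in\mathscr U(\mathbb R)$, $u\in W^{1,p}(\Omega)$ and $\eta\in C_c^\infty(\Omega)$. Set $u_y(x)=u(x+\delta\eta(x)y)$. Then, for $|y|\le1$ and small $\delta>0$,*
$$J(u_y)+J(u_{-y})\le2J(u)+C\delta^m,$$
*with $C$ independent of $y$ and $\delta$.*

*Proof.* Use the variable $z=x\pm\delta\eta(x)y$, and note that $D\eta(x)=D\eta(z)+O(\delta)$. Put $\xi=Du(z)$, $\zeta=\delta(y\cdot\xi)D\eta(z)$ and $\omega=\delta\,y\cdot D\eta(z)$. By (2),
$$J(u_{\pm y})=\int_\Omega\big(f(\xi\pm\zeta)+g(u)\big)(1\mp\omega)\,dz+O(\delta^2).$$
Since $|\zeta|\le C\delta|\xi|$, condition $(\mathrm S_m)$ and (2) give
$$f(\xi+\zeta)+f(\xi-\zeta)\le 2f(\xi)+C\delta^m(1+|\xi|^p),\qquad |\omega|\,|f(\xi+\zeta)-f(\xi-\zeta)|\le C\delta^2(1+|\xi|^p).$$
It remains to add the two expansions. □

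The next lemma localizes the nonexistence arguments. It applies to continuous potentials such that

$$g(s)\ge-C(1+|s|^p). \tag{5}$$

**Lemma 2.** *Let $N\geq 2$, assume* (G)*, and let $g\in\mathscr C(\mathbb R)$ satisfy* (5)*. Let $u$ be Lipschitz near $0$, and let $r>0$. If $R$ is small enough, every solution $v$ of* (P) *on $B_R$ with datum $u$ satisfies*
$$|v-u(0)|\le r\ \text{ a.e.},\qquad J(v)\le I(v)\le J(u).$$
*In particular, $v\ne u$ if $Du\in U$ a.e.*

*Proof.* We may assume $u(0)=0$. Let $k_0=\sup_{B_R}u=O(R)$. For $k_0\le k\le1$, set $v_k=(v-k)^+$ and $A_k=\{v>k\}$. Comparing $v$ with $\min\{v,k\}$ gives
$$\int|Dv_k|^p\le C|A_k|+C\int v_k^p .$$
For small $R$, Poincaré's inequality absorbs the last term, so $\int|Dv_k|\le C|A_k|$. By Sobolev's inequality, $Y(k)=\int v_k$ satisfies $Y\le C|A_k|^{1+1/N}$.

Since $Y'=-|A_k|$ a.e., the function $Y^{1/(N+1)}$ decreases at a rate at least $1/C$ while it is positive. It is $O(R)$ at $k_0$. Hence $v\le CR$, and in the same way $v\ge-CR$.

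Now truncate the functions $u_i$ of (3) at the levels $\pm1$. For small $R$ this preserves the datum and changes $u_i$ only on a set whose measure tends to zero. The truncated functions $\tilde u_i$ satisfy $\limsup I(\tilde u_i)\le J(u)$. Thus $I(v)\le J(u)$. □

The last lemma concerns arbitrary $d$. It says that a bounded set of Sobolev maps can be imitated by a finite family, for all integrands at once.

**Lemma 3.** *Let $B\subset\mathbb R^N$ be a ball, $j\ge2$ an integer and $\theta>0$. There is a finite set $\mathscr W$ of Lipschitz maps $\mathbb R^N\to\mathbb R^d$ with the following property. If $1+1/j\le p\le j$ and $\|v\|_{W^{1,p}(B)}\le j$, then there are $w\in\mathscr W$ and a map $z$ such that $z-v$ is Lipschitz with compact support in $B$, and*
$$|z-v|\le\theta,\qquad|\{z\ne w\}|\le\theta,\qquad\Big|\int_B\big(F(Dz)-F(Dv)\big)\,dx\Big|\le\theta$$
*for every function $F$ satisfying* (2) *with $L=j$.*

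*Proof.* The constants in this proof depend only on $B$, $d$ and $j$. Extend $v$ to $\mathbb R^N$ with norm at most $C$, and let $\mathcal M$ be the maximal function of $|v|+|Dv|$. Then
$$\sum_{i\ge1}2^{ip}\,|\{\mathcal M>2^i\}|\le2\int\mathcal M^p\le C.$$
Fix $\tau\in\,]0,1[$. There is thus a finite set of powers of $2$, independent of $v$ and $p$, that contains some $\lambda$ with $\lambda^p|\{\mathcal M>\lambda\}|\le\tau$.

By Lipschitz truncation [A-F], $v$ agrees a.e. on $\{\mathcal M\le\lambda\}$ with a map $v_\lambda$ whose sup norm and Lipschitz constant are at most $C\lambda$. Call $\mathscr L_\lambda$ the set of all maps with these bounds.

For each of the finitely many $\lambda$, fix $\kappa\in C_c^\infty(B)$ with $0\le\kappa\le1$ and $\lambda^j|B\cap\{\kappa<1\}|\le\tau$. The set $\mathscr L_\lambda$ is totally bounded for the pseudodistance
$$\sup_B|w-w'|+\sup_{\operatorname{Lip}\Phi\le1}\Big|\int_B\big(\Phi(Dw)-\Phi(Dw')\big)\,dx\Big|.$$
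This follows from the Ascoli–Arzelà theorem, applied both to the maps and to the functions $\Phi-\Phi(0)$ on the ball of radius $C\lambda$. Choose a finite net in $\mathscr L_\lambda$ of radius $\tau/(\lambda^j+\sup|D\kappa|)$. Let $\mathscr W$ be the union of these nets.

Given $v$, take $w$ in the net within this distance of $v_\lambda$, and set
$$z=v+\kappa(w-v_\lambda),\qquad A=B\cap\big(\{\mathcal M>\lambda\}\cup\{\kappa<1\}\big).$$
Then $|z-v|\le\tau$, $|Dz-Dv|\le C\lambda$ and $\lambda^p|A|\le2\tau$. Almost everywhere on $B\setminus A$ we have $z=w$ and $v=v_\lambda$, and the corresponding gradients agree. Therefore $\int_B(F(Dz)-F(Dv))$ equals
$$\int_B\big(F(Dw)-F(Dv_\lambda)\big)-\int_A\big(F(Dw)-F(Dv_\lambda)\big)+\int_A\big(F(Dz)-F(Dv)\big).$$
On the ball of radius $C\lambda$, the Lipschitz constant of $F$ is at most $C\lambda^{p-1}$. Hence the first two terms are at most $C\tau$ in absolute value. By Hölder's inequality, the third is bounded by
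$$C\lambda\int_A(\lambda+|Dv|)^{p-1}\le C\lambda^p|A|+C(\lambda^p|A|)^{1/p}\le C\tau^{1/j}.$$
It suffices to take $\tau$ small. □

## Main results

**Theorem 1.** *Let $d=1$. Let $h$ satisfy* (G)*, be radially flat, and have $h(0)=h^{**}(0)$. Assume either that $g\in\mathscr R_1$, or that $g\in\mathscr R_2$ and $(\mathrm S_2)$ holds. Then* (P) *has a solution for every $\Omega$ and every $u_0\in W^{1,p}(\Omega)$. In fact, every solution of* (PR) *solves* (P).

*Proof.* In both cases, $g\in\mathscr R_m$ and $(\mathrm S_m)$ holds, with $m=1$ or $m=2$. Problem (PR) is solvable by the direct method. Let $u$ be a solution. It is enough to prove that $Du\notin U$ a.e. Note that $0\notin U$.

Fix $\chi\in C_c^\infty(U)$ and $\kappa,\eta\in C_c^\infty(\Omega)$, all with values in $[0,1]$, and with $\eta=1$ near $\operatorname{supp}\kappa$. We shall show that $\kappa\,\chi(Du)=0$ a.e.

Let $\rho_0\in C_c^\infty(B_1)$ be an even probability density, and put $\rho=\frac23\rho_0+\frac13|B_1|^{-1}$ on $B_1$. With $u_y$ as in Lemma 1, define
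$$b=\int_{B_1}u_y\,\rho(y)\,dy,\qquad v=\int_{B_1}u_y\,\rho_0(y)\,dy,\qquad \varphi=t\,\delta\,\kappa\,\chi(Dv)\Big(1+\sin\frac v\delta\Big).$$
The number $t\in\,]0,\frac13[$ is independent of $\delta$ and is chosen so small that

$$6t\sup|D\chi|\,\sup|D\rho_0|\le|B_1|^{-1},\qquad s\xi\in U\ \text{ whenever }\xi\in\operatorname{supp}\chi,\ |s-1|\le3t. \tag{6}$$

Near $\operatorname{supp}\kappa$, the function $v$ is an ordinary mollification of $u$. Thus $\varphi$ is smooth, and $b\pm\varphi$ are admissible for small $\delta$.

Although $D\varphi$ is not small, the first claim shows that it costs almost nothing. One part of it is radial, and another merely changes the weights in the average defining $Db$.

*Claim* (a). Almost everywhere in $\Omega$,
$$f(Db+D\varphi)+f(Db-D\varphi)\le2\int_{B_1}f(Du_y)\,\rho(y)\,dy+C\delta^m .$$

*Proof of the claim.* If $x\notin\operatorname{supp}\kappa$ or $Dv(x)\notin\operatorname{supp}\chi$, then $D\varphi(x)=0$ and the claim is Jensen's inequality. At the remaining points, $Du_y(x)=Du(x+\delta y)$ and
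$$\delta\,D(\partial_iv)=-\int_{B_1}Du_y\,\partial_i\rho_0(y)\,dy .$$
Hence $D\varphi=\lambda\,Dv+e+\int_{B_1}Du_y\,k(y)\,dy$, where
$$\lambda=t\kappa\chi(Dv)\cos\frac v\delta,\qquad e=t\delta\chi(Dv)\Big(1+\sin\frac v\delta\Big)D\kappa,$$
$$k(y)=-t\kappa\Big(1+\sin\frac v\delta\Big)D\chi(Dv)\cdot D\rho_0(y).$$
It follows that
$$Db\pm D\varphi=\tfrac13(1\pm3\lambda)Dv+\tfrac13(Dv\pm3e)+\tfrac13\xi_\pm,\qquad \xi_\pm=\int_{B_1}Du_y\,\big(|B_1|^{-1}\pm3k(y)\big)\,dy .$$

We estimate $f$ on the three pairs of vectors. Since $|\lambda|\le t$, radial flatness and (6) give
$$f\big((1+3\lambda)Dv\big)+f\big((1-3\lambda)Dv\big)=2f(Dv).$$
Since $|e|\le C\delta$ and $\operatorname{supp}\chi$ is a compact set not containing $0$, condition $(\mathrm S_m)$ gives
$$f(Dv+3e)+f(Dv-3e)\le2f(Dv)+C\delta^m .$$
Finally, $\int k=0$, so by (6) the functions $|B_1|^{-1}\pm3k$ are probability densities. By Jensen's inequality,
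$$f(\xi_+)+f(\xi_-)\le\frac2{|B_1|}\int_{B_1}f(Du_y)\,dy .$$
The claim follows from the convexity of $f$ and from $f(Dv)\le\int f(Du_y)\rho_0\,dy$.

For a continuous function $\Phi$ of at most linear growth, now set
$$Q_\delta[\Phi]=\int_\Omega\Big(\Phi(b+\varphi)+\Phi(b-\varphi)-2\int_{B_1}\Phi(u_y)\,\rho(y)\,dy\Big)dx .$$

*Claim* (b). $\limsup_{\delta\to0}Q_\delta[\sin(\cdot/\delta)]\ge0$.

*Proof of the claim.* By minimality, Claim (a), the evenness of $\rho$ and Lemma 1,
$$2J(u)\le J(b+\varphi)+J(b-\varphi)\le2\int_{B_1}J(u_y)\rho\,dy+Q_\delta[g]+C\delta^m\le2J(u)+Q_\delta[g]+C\delta^m .$$
Thus $Q_\delta[g]\ge-C\delta^m$.

The functional $Q_\delta$ is linear, and $|Q_\delta[\Phi]|\le4|\Omega|\sup|\Phi|$. Its integrand vanishes when $\Phi$ is affine. Moreover $|\varphi|\le2\delta$, and $\|u_y-b\|_{L^m}\le C\delta$ because $p\ge m$. Taylor's formula at the point $b(x)$ therefore gives
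$$|Q_\delta[\Phi]|\le C\delta^m\sup|\Phi^{(m)}| .$$
For $\delta$, $a$, $G$ as in (4) we obtain $a\,Q_\delta[\sin(\cdot/\delta)]\ge-C\epsilon a$, with $C$ independent of $\epsilon$. This proves the claim.

*Claim* (c). Let $A=t\kappa\chi(Du)$. Then
$$\lim_{\delta\to0}Q_\delta[\sin(\cdot/\delta)]=-\frac1\pi\int_\Omega\sin A\int_0^{2\pi}\sin\theta\,\sin(A\sin\theta)\,d\theta\,dx .$$

*Proof of the claim.* As $\delta\to0$, we have $(u_y-u)/\delta\to\eta\,y\cdot Du$ in $L^1(\Omega)$, uniformly in $y$. Since the kernels are even, $(b-u)/\delta$ and $(v-u)/\delta$ tend to $0$ in $L^1$. Also, $Dv\to Du$ in $L^1(\operatorname{supp}\kappa)$. By the addition formulas,
$$Q_\delta[\sin(\cdot/\delta)]=\int_\Omega K\big(x,u(x)/\delta\big)\,dx+o(1),$$
where
$$K(x,\theta)=2\sin\theta\,\Big(\cos\big(A(1+\sin\theta)\big)-\int_{B_1}\cos(\eta\,y\cdot Du)\,\rho\,dy\Big).$$
The Fourier series $K=\sum_lK_l(x)e^{il\theta}$ converges uniformly in $(x,\theta)$. Its coefficients are bounded and vanish on $\{Du=0\}$, since $\chi(0)=0$.

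The gradient of a Sobolev function vanishes a.e. on the preimage of a null set. Hence the image of the measure $K_l\,dx$ under $u$ is absolutely continuous. By the Riemann–Lebesgue lemma, $\int K_l\,e^{ilu/\delta}dx\to0$ for $l\ne0$. The limit is therefore $\int K_0\,dx$, which is the stated expression. This proves the claim.

Since $0\le A<1$, the limit in Claim (c) is strictly negative unless $A=0$ a.e. By Claim (b), $A=0$ a.e. As $\kappa$ and $\chi$ are arbitrary, $Du\notin U$ a.e. Thus $I(u)=J(u)\le\inf I$. □

We next show that the assumptions on $h$ are exact. Let $\mathscr S(h)$ be the set of those $g\in\mathscr C(\mathbb R)$, satisfying (5) for some $C$, for which (P) has a solution for every $\Omega$ and every $u_0\in W^{1,p}(\Omega)$.

**Theorem 2.** *Let $N\ge2$ and $d=1$, and let $h$ satisfy* (G).

(i) *If $h$ is not radially flat, then $\mathscr S(h)$ is empty.*

(ii) *$\mathscr S(h)$ is dense in $\mathscr C(\mathbb R)$, for uniform convergence on compacta, if and only if either $h$ is flat, or $h$ is radially flat and $h(0)=h^{**}(0)$.*

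(iii) *$\mathscr S(h)\cap\mathscr U(\mathbb R)$ is residual in $\mathscr U(\mathbb R)$ if $h$ is radially flat and $h(0)=h^{**}(0)$. Otherwise it is meagre.*

*Proof.* We prove three claims, of which the first is (i).

*Claim* (a). If $\mathscr S(h)$ contains a function $g$, then $h$ is radially flat.

*Proof of the claim.* Suppose not. Then there are a unit vector $\nu$ and $0<t_1<t_2$ such that $[t_1,t_2]\nu\subset U$ and $\ell(t)=f(t\nu)$ is not affine on $[t_1,t_2]$. We construct a plane wave with gradient in this segment, together with a family of calibrations.

On the nonempty interval $]\ell'_+(t_1),\ell'_-(t_2)[$, the subgradients of the conjugate $\ell^*$ lie in $[t_1,t_2]$. Hence $\ell^*$ maps this interval increasingly onto an open interval $\Lambda$. Its inverse $\mu$ is concave, with difference quotients in $[1/t_2,1/t_1]$.

For $\lambda\in\Lambda$, put $t(\lambda)=1/\mu'_+(\lambda)$. This is the right derivative of $\ell^*$ at $\mu(\lambda)$, so
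$$\mu(\lambda)\in\partial\ell(t(\lambda))=\nu\cdot\partial f(t(\lambda)\nu).$$
Let $\sigma(\lambda)$ be the element of least norm among the $\sigma\in\partial f(t(\lambda)\nu)$ with $\sigma\cdot\nu=\mu(\lambda)$. The map $\sigma$ is bounded and Borel, and

$$f(\xi)+\lambda\ge\sigma(\lambda)\cdot\xi\quad\text{for all }\xi,\qquad\text{with equality at }\xi=t(\lambda)\nu. \tag{7}$$

After adding a constant to $g$, we can choose $r,\epsilon_0>0$ such that $g(s)+\epsilon\in\Lambda$ for $|s|\le r$ and $0\le\epsilon\le\epsilon_0$. Define a Lipschitz function $u$ near $0$ by
$$\int_0^{u(x)}\frac{ds}{t(g(s))}=\nu\cdot x .$$
Then $Du=t(g(u))\nu\in U$ a.e. Let $v$ solve (P) on a small ball $B_R$ with datum $u$. By Lemma 2, $|v|\le r$, $J(v)\le J(u)$ and $v\ne u$.

Set $S_\epsilon(s)=\int_0^s\sigma(g(s')+\epsilon)\,ds'$. For $w\in\{u,v\}$, the chain rule and (7) give
$$\Delta_\epsilon(w):=f(Dw)+g(w)+\epsilon-\operatorname{div}S_\epsilon(w)\ge0 .$$
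Since $u$ and $v$ have the same trace,

$$\int_{B_R}\Delta_\epsilon(v)-\int_{B_R}\Delta_\epsilon(u)=J(v)-J(u)\le0. \tag{8}$$

On the other hand,
$$\Delta_\epsilon(u)=\epsilon-t(g(u))\big(\mu(g(u)+\epsilon)-\mu(g(u))\big).$$
Thus $\Delta_0(u)=0$ and, by dominated convergence, $\int\Delta_\epsilon(u)=o(\epsilon)$. By (8), the same two statements hold for $v$.

We conclude with a device of Kruzhkov [K]. Put $E=S_\epsilon-S_0$, so that $\operatorname{div}E(w)=\epsilon-\Delta_\epsilon(w)$ for $w\in\{u,v\}$. The vector field
$$X=E(\max\{u,v\})-E(\min\{u,v\})$$
has zero trace, and $|\operatorname{div}X|\le\Delta_\epsilon(u)+\Delta_\epsilon(v)$. Since $\nu\cdot E'\ge\epsilon/t_2$,
$$\frac\epsilon{t_2}\int_{B_R}|u-v|\le\int_{B_R}\nu\cdot X=-\int_{B_R}(\nu\cdot x)\operatorname{div}X=o(\epsilon).$$
Hence $v=u$, a contradiction.

*Claim* (b). If $0\in U$ and $g\in\mathscr S(h)$ has a local minimum point $s_0$, then $g$ is constant on some open interval.

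*Proof of the claim.* Let $v$ solve (P) on a small ball with datum $u\equiv s_0$. By Lemma 2, $g(v)\ge g(s_0)$, $J(v)\le J(u)$, and $v$ is not constant. Jensen's inequality gives $\int f(Dv)\ge\int f(0)$, so $g(v)=g(s_0)$ a.e. The claim follows, because the essential range of a nonconstant Sobolev function on a ball is a nondegenerate interval.

*Claim* (c). If some $g\in\mathscr S(h)$ is constant near a point $s_0$, then $h$ is flat.

*Proof of the claim.* This is the argument of [Ce, F]. Suppose that $f$ is not affine near some $\xi\in U$. Let $v$ solve (P) on a small ball with datum $u=s_0+\xi\cdot x$. By Lemma 2, $\int f(Dv)\le\int f(\xi)$ and $v\ne u$.

Hence $Dv$ lies a.e. in the convex set on which $f$ agrees with a fixed supporting affine function at $\xi$. The point $\xi$ is not interior to this set, so $e\cdot(Dv-\xi)\ge0$ a.e. for some unit vector $e$. This function has integral zero. Therefore $\partial_e(v-u)=0$ and $v=u$, a contradiction.

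We now prove (ii). Suppose that $\mathscr S(h)$ is dense. Then $h$ is radially flat by Claim (a). Moreover, $\mathscr S(h)$ contains a function with $g(0)<\min\{g(-1),g(1)\}$, and such a function has a local minimum point. If $0\in U$, Claims (b) and (c) show that $h$ is flat.

Conversely, the second alternative in (ii) is covered by Theorem 1 and Proposition 1. The first is the theorem of [C-P]: if $h$ is flat, then $\mathscr S(h)$ contains every bounded continuous $g$ that has no strict local minima and for which each convergent sequence of extremum points eventually lies in an interval where $g$ is constant. These functions are dense. They include the continuous functions made of finitely many constant pieces joined by affine ramps.

The first half of (iii) also follows from Theorem 1 and Proposition 1. For the second half, by (i) we may assume $0\in U$. The functions with $g(s_2)<\min\{g(s_1),g(s_3)\}$ for some $s_1<s_2<s_3$ form a dense open subset of $\mathscr U(\mathbb R)$. By Claim (b), those among them that lie in $\mathscr S(h)$ are constant on some interval with rational endpoints. Each such interval defines a closed nowhere dense set of functions. □

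**Corollary 1.** *Let $N\ge2$ and $h_0(\xi)=(|\xi_1|-1)^2+\xi_2^2+\dots+\xi_N^2$. Let $h$ satisfy* (G) *and*
$$h(\xi)\ge\tfrac12|\xi|^2-2\quad\text{for all }\xi,\qquad|h(\xi)-h_0(\xi)|<\tfrac12\quad\text{for }|\xi|\le9 .$$
*Then $\mathscr S(h)$ is empty. In particular, this holds for every lower semicontinuous $h$ with $\sup|h-h_0|<\frac12$.*

*Proof.* Put $\ell(t)=f(te_2)$. For $0\le t\le8$, averaging $h$ at the points $te_2\pm e_1$ gives $\ell(t)<t^2+\frac12<h(te_2)$. If $h$ were radially flat, $\ell$ would be affine on $[0,8]$, and then
$$30\le\ell(8)=8\ell(1)-7\ell(0)<26 .$$
So Theorem 2(i) applies. The last assertion follows from $h_0\ge\frac12|\xi|^2-1$. □

The next theorem locates the regularity at which a potential stops producing existence. Both of its parts apply to the integrands (1).

**Theorem 3.** *Let $N\ge2$ and $d=1$, and let $h$ be isotropic and satisfy* (G).

(i) *Assume $h(0)=\min h$ and $(\mathrm S_2)$. Let $g_0\in C^2(\mathbb R)$ have bounded first and second derivatives. Then, for all $c>0$ and $0<\alpha<1$, the $C^{1,\alpha}$ function $g_0+cW_{1+\alpha}$ belongs to $\mathscr S(h)$.*

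(ii) *If $h$ is not flat, no function in $\mathscr S(h)$ is of class $C^2$ on any open interval.*

*Proof.* The lacunary series $W_{1+\alpha}$ is of class $C^{1,\alpha}$, so (i) follows from Proposition 1 and Theorem 1.

For (ii), let $g\in\mathscr S(h)$ be of class $C^2$ near a point, which we take to be $0$. As $h$ is isotropic and not flat, there are $\mu>0$ and $b\in\mathbb R$ such that $f(\xi)\ge\mu|\xi|+b$, with equality on an open annulus contained in $U$. Fix $t>0$ with $te_1$ in this annulus. Put
$$k(s)=\frac{g'(s)}{\mu(N-1)},\qquad\Gamma(x,s)=x_1-\frac st+\frac{k(s)}2\Big|x-\frac st\,e_1\Big|^2 .$$
The equation $\Gamma(x,u(x))=0$ defines a $C^1$ function $u$ near $0$, with $u(0)=0$ and $Du(0)=te_1$.

We have the identity $|D_x\Gamma|^2=1+2k\Gamma$. Hence $\nu(x)=D_x\Gamma(x,u(x))$ is a unit vector field of class $C^1$, and $Du=-\nu/\Gamma_s=|Du|\,\nu$. Differentiating the identity in $s$ gives $D_x\Gamma\cdot\partial_sD_x\Gamma=k\Gamma_s$ on $\{\Gamma=0\}$. Therefore
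$$\operatorname{div}\nu=Nk(u)+Du\cdot\partial_sD_x\Gamma=(N-1)k(u)=g'(u)/\mu .$$

Let $v$ solve (P) on a small ball $B_R$ with datum $u$, and put $z=v-u$. By Lemma 2, the values of $v$ lie in a fixed compact interval on which $g$ is $C^2$. The same lemma gives $|z|\le1$, $z\not\equiv0$ and $J(v)\le J(u)$. Set $\Delta=f(Dv)-b-\mu\,\nu\cdot Dv$. Integrating by parts,

$$0\ge J(v)-J(u)=\int\Delta+\int\big(g(v)-g(u)-g'(u)z\big)\ge\int\Delta-C\int z^2 . \tag{9}$$

Choose a unit field $\tau$ of class $C^1$, orthogonal to $\nu$, with $\tau(0)=e_2$. Let $q=|\tau\cdot Dz|=|\tau\cdot Dv|$. Where $Dv\ne0$,
$$\Delta\ge\mu\big(|Dv|-\nu\cdot Dv\big)\ge\frac{\mu q^2}{2|Dv|},$$
while $\Delta\ge|Dv|$ where $|Dv|$ is large, by (G). Thus $\min\{q,q^2\}\le C\Delta$, and so $|z|q\le z^2+C\Delta$.

For small $R$ we have $\operatorname{div}(x_2\tau)\ge\frac12$ on $B_R$. Using (9),
$$\frac12\int z^2\le\int z^2\operatorname{div}(x_2\tau)\le2R\int|z|q\le CR\int z^2,$$
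with $C$ independent of $R$. Hence $z\equiv0$ for small $R$, a contradiction. □

Finally, we allow the potential to depend on $x$.

**Theorem 4.** *Let $N,d\ge1$. There is a residual subset $\mathscr G$ of $\mathscr U(\mathbb R^N\times\mathbb R^d)$ with the following property. For every $g\in\mathscr G$, every $h$ satisfying* (G)*, every $\Omega$ and every $u_0\in W^{1,p}(\Omega,\mathbb R^d)$, Problem* (P) *has a solution. Moreover, every minimizing sequence has a subsequence converging strongly in $W^{1,p}$ to a solution.*

*Proof.* As in [V], we detect oscillations by a strictly convex function, here $\psi(\xi)=\sqrt{1+|\xi|^2}$.

For a ball $B$ and an integer $j\ge2$, let $Z(B,j)$ be the set of potentials $g$ for which there exist $p\in[1+1/j,j]$, a function $F$ satisfying (2) with $L=j$, numbers $\epsilon_i\to0$, and a sequence $v_i\rightharpoonup u$ in $W^{1,p}(B,\mathbb R^d)$ of norm at most $j$, such that for every $i$:

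(i) whenever $z-v_i$ is Lipschitz with compact support in $B$,
$$\int_B\big(F(Dv_i)+g(x,v_i)\big)\le\int_B\big(F(Dz)+g(x,z)\big)+\epsilon_i;$$

(ii) $\int_B\psi(Dv_i)\ge\int_B\psi(Du)+1/j$.

*Claim.* $Z(B,j)$ is nowhere dense.

*Proof of the claim.* Fix a potential $g_0$, with modulus of continuity $\omega$, and fix $\epsilon>0$. All maps with $\|v\|_{W^{1,p}(B)}\le j$ for some $p\in[1+1/j,j]$ lie in one bounded subset of $W^{1,1+1/j}(B)$. We can therefore choose $M\geq1$ such that, for all of them, $\psi_M=\min\{\psi,M\}$ satisfies

$$\int_B\psi_M(Dv)\ge\int_B\psi(Dv)-\frac1{2j}. \tag{10}$$

Put $a=\epsilon/M$, and choose $\theta>0$ with

$$\theta+|B|\,\omega(\theta)+a(M+1)\theta<\frac a{2j}. \tag{11}$$

Let $\mathscr W$ be given by Lemma 3. For $w\in\mathscr W$, choose $\psi_{w,k}\in C_c(\mathbb R^N)$ with values in $[0,M]$, converging to $\psi_M(Dw)$ a.e. in $B$ as $k\to\infty$. Define
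$$\gamma_k(x,s)=a\max_{w\in\mathscr W}\ \psi_{w,k}(x)\,\big(1-k|s-w(x)|\big)^+ .$$
These functions are uniformly continuous, and $0\le\gamma_k\le\epsilon$. It suffices to show that some $g_0-\gamma_k$ lies outside the closure of $Z(B,j)$.

Suppose not. For each $k$, take $g_k\in Z(B,j)$ with $\sup|g_k-g_0+\gamma_k|\le1/k$. Let $F_k$ and $u_k$ be the corresponding integrand and weak limit. From the corresponding sequence pick one term, now called $v_k$, for which the error in (i) is at most $1/k$ and $\|v_k-u_k\|_{L^1}\le1/k$.

Apply Lemma 3 to $v_k$, obtaining $z_k$ and an element of $\mathscr W$. Along a subsequence, this element is a fixed $w$, $u_k\rightharpoonup u$ in $W^{1,1+1/j}$, and $v_k\to u$ a.e. Testing (i) with $z_k$ gives

$$\int_B\gamma_k(x,z_k)-\int_B\gamma_k(x,v_k)\le\theta+|B|\,\omega(\theta)+o(1). \tag{12}$$

For large $k$, depending on $x$, only those $w'\in\mathscr W$ with $w'(x)=u(x)$ contribute to $\gamma_k(x,v_k(x))$. Since $Dw'=Du$ a.e. on $\{w'=u\}$,
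$$\limsup_k\gamma_k(x,v_k(x))\le a\,\psi(Du(x))\quad\text{a.e.}$$
By Fatou's lemma, weak lower semicontinuity and (ii),

$$\int_B\gamma_k(x,v_k)\le a\int_B\psi(Du_k)+o(1)\le a\Big(\int_B\psi(Dv_k)-\frac1j\Big)+o(1). \tag{13}$$

On the other hand, $\gamma_k(x,z_k)\ge a\psi_{w,k}$ and $Dz_k=Dw$ a.e. on $\{z_k=w\}$. The complement of this set in $B$ has measure at most $\theta$. Using Lemma 3 with $F=\psi_M$, and then (10),

$$\begin{aligned}\int_B\gamma_k(x,z_k)&\ge a\Big(\int_B\psi_M(Dz_k)-M\theta\Big)-o(1)\\&\ge a\Big(\int_B\psi(Dv_k)-\frac1{2j}-(M+1)\theta\Big)-o(1).\end{aligned} \tag{14}$$

Together, (12), (13) and (14) contradict (11). The claim is proved.

Let $\mathscr G$ be the complement of the union of the sets $Z(B,j)$, over all $j$ and all balls with rational centre and radius. This set is residual.

Let $g\in\mathscr G$, and let $(v_i)$ be a minimizing sequence for (P). By (G), the linear growth of $g$ and Poincaré's inequality, it is bounded in $W^{1,p}$. Along a subsequence it converges to an admissible $u$, weakly in $W^{1,p}$ and strongly in $L^p$.

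By (3), $\inf J=\inf I$, so $(v_i)$ is also minimizing for $J$. Hence (i) holds with $F=f$ on every rational ball $B\subset\Omega$. Since $g\notin Z(B,j)$ for all $j$,
$$\limsup_i\int_B\psi(Dv_i)\le\int_B\psi(Du).$$
The nonnegative functions $\psi(Dv_i)-\psi(Du)-D\psi(Du)\cdot(Dv_i-Du)$ therefore tend to zero in $L^1(B)$. By strict convexity and a diagonal argument, $Dv_i\to Du$ a.e. in $\Omega$ along a subsequence.

As $h$ is lower semicontinuous and bounded below, Fatou's lemma shows that $u$ solves (P). Consequently $\int h(Dv_i)\to\int h(Du)$. Applying Fatou's lemma to $h(Dv_i)-c_0|Dv_i|^p$ gives $\limsup\int|Dv_i|^p\le\int|Du|^p$. The convergence is therefore strong. □

*Remarks.* (a) Theorem 3(i) applies to a linear $g_0$, that is, to the two-phase torsion problem with the volume constraint replaced by a multiplier. One explicit perturbation, as small as we like in $C^{1,\alpha}$, makes this problem solvable on every cross-section. No $C^2$ perturbation gives solvability for all boundary data.

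(b) For $N\ge2$, no potential that is uniformly Lipschitz in $u$ has the property stated in Theorem 4. Take $u_0=0$ on a small ball and
$$h(\xi)=(|\xi_{11}|-1)^2+|\xi'|+|\xi'|^2,$$
where $\xi'$ collects the other entries of $\xi$. Since $f(0)=0$, (3) gives $\inf I\le\int g(x,0)\,dx$. Poincaré's inequality in the direction $e_2$ shows that $I(v)>\int g(x,0)\,dx$ for every admissible $v\not\equiv0$. The same inequality holds for $v\equiv0$, because $h(0)=1$.

## References

[A-F] E. Acerbi and N. Fusco, *Semicontinuity problems in the calculus of variations*, Arch. Rational Mech. Anal. **86** (1984), 125–145.

[CD] J. Casado-Díaz, *Smoothness properties for the optimal mixture of two isotropic materials: the compliance and eigenvalue problems*, SIAM J. Control Optim. **53** (2015), 2319–2349.

[C-C-G] P. Celada, G. Cupini and M. Guidorzi, *A sharp attainment result for nonconvex variational problems*, Calc. Var. Partial Differential Equations **20** (2004), 301–328.

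[C-P] P. Celada and S. Perrotta, *Minimizing non-convex multiple integrals: a density result*, Proc. Roy. Soc. Edinburgh Sect. A **130** (2000), 721–741.

[Ce] A. Cellina, *On minima of a functional of the gradient: necessary conditions*, Nonlinear Anal. **20** (1993), 337–341.

[C-M] A. Cellina and C. Mariconda, *The existence question in the calculus of variations: a density result*, Proc. Amer. Math. Soc. **120** (1994), 1145–1150.

[D] B. Dacorogna, *Direct methods in the calculus of variations*, 2nd ed., Springer, New York, 2008.

[F] G. Friesecke, *A necessary and sufficient condition for nonattainment and formation of microstructure almost everywhere in scalar variational problems*, Proc. Roy. Soc. Edinburgh Sect. A **124** (1994), 437–471.

[F-M-O] N. Fusco, P. Marcellini and A. Ornelas, *Existence of minimizers for some non convex one-dimensional integrals*, Portugal. Math. **55** (1998), 167–185.

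[G-K-R] J. Goodman, R. V. Kohn and L. Reyna, *Numerical study of a relaxed variational problem from optimal design*, Comput. Methods Appl. Mech. Engrg. **57** (1986), 107–127.

[I-Z] A. D. Ioffe and A. J. Zaslavski, *Variational principles and well-posedness in optimization and calculus of variations*, SIAM J. Control Optim. **38** (2000), 566–581.

[K-S] R. V. Kohn and G. Strang, *Optimal design and relaxation of variational problems, I*, Comm. Pure Appl. Math. **39** (1986), 113–137.

[K] S. N. Kruzhkov, *First order quasilinear equations in several independent variables*, Mat. Sb. **81** (1970), 228–255.

[S-V] O. Savin and E. Valdinoci, *Some monotonicity results for minimizers in the calculus of variations*, J. Funct. Anal. **264** (2013), 2469–2496.

[Sy] M. A. Sychev, *Characterization of homogeneous scalar variational problems solvable for all boundary data*, Proc. Roy. Soc. Edinburgh Sect. A **130** (2000), 611–631.

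[V] A. Visintin, *Strong convergence results related to strict convexity*, Comm. Partial Differential Equations **9** (1984), 439–466.

[Z] S. Zagatti, *Minimization of functionals of the gradient by Baire's theorem*, SIAM J. Control Optim. **38** (2000), 384–399.

[Za] A. J. Zaslavski, *Generic existence of solutions of nonconvex optimal control problems*, Abstr. Appl. Anal. **2005** (2005), 375–421.
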